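# Logarithmic Regret in Off- and On-Policy Distillation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Di et al. (2026) showed that a student distilling from several teachers can learn their arithmetic mixture from off-policy feedback, and their geometric mixture from on-policy feedback, with logarithmic regret. We give short, self-contained proofs of both tabular guarantees. Off-policy, summation by parts replaces Dirichlet integrals, Hölder's inequality and Stirling's formula. On-policy, one convexity inequality replaces three applications of martingale concentration theorems. The off-policy bound is recovered with its stated constants, and the on-policy bound improves by a factor of the horizon. We also identify a first-round term that the on-policy bound needs when the student is initialized uniformly.

## 1 Introduction

A student model can be trained on responses written by its teachers (off-policy distillation), or on its own responses scored by the teachers (on-policy distillation). Di et al. (2026) link these protocols to forward and reverse Kullback–Leibler (KL) aggregation. The link rests on their main result, a pair of regret bounds. With $S$ contexts, $A$ tokens, horizon $H$ and $T$ rounds, the off-policy regret is at most $4SA^H\log T$ in expectation, with a companion tail bound. The on-policy regret is $\widetilde O(B^2H^2SA^H\log T)$ with high probability, where $B$ bounds the teachers' log-ratios to a reference policy.

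Both algorithms only keep counts and averages. Their analysis nevertheless takes three appendices, uses estimates of the gamma function, and imports a time-uniform Bernstein inequality and a multiplicative martingale bound. We therefore ask: *how little is needed to prove these guarantees?*

Our contributions are the following.

- **Off-policy (Theorem 4.1).** We bound the estimator's cumulative log loss by summation by parts and $\log w\le w-1$. Both original bounds follow for every $T\ge2$, with or without teacher logits.
- **On-policy (Theorem 5.2).** We show that one exponential moment controls both the estimation error and the expected number of visits. The regret then telescopes, with no further concentration step. The resulting bound is $\widetilde O(B^2HSA^H\log T)$. Remark 5.3 explains the correction to the first round.

Beyond textbook inequalities, everything we use is proved below. We do not treat the extensions to function approximation in the appendices of Di et al.

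**Notation.** We write $[n]=\{1,\dots,n\}$ and $\langle g,g'\rangle=\sum_z g(z)g'(z)$. As in Di et al., $\widetilde O$ suppresses logarithmic factors other than $\log T$, including $\log\log T$. We set
$$\phi(v)=e^{-v}-1+v.$$
This function is nonnegative, and $\phi(v)\le v^2/2$ for $v\ge0$.

## 2 Related Work

**Theory of distillation.** The model, algorithms and original guarantees are due to Di et al. (2026), and theirs are the only earlier proofs we know. We keep three of their steps and reprove them: the reduction of off-policy regret to empirical log loss, a variant of their pointwise exponential inequality, and their quadratic bound on reverse KL. Liu et al. (2026) study a different problem, with one teacher and a finite, possibly misspecified student class.

**Prediction under log loss.** The off-policy estimator is that of Krichevsky and Trofimov (1981), run on fractional counts. Telescoping analyses of smoothed averages appear in Azoury and Warmuth (2001), and our summation by parts is in that spirit. Comparing empirical and population log loss through an exponential moment is classical; see Zhang (2006).

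**Optimism and visit counts.** Zhao et al. (2025) showed that optimism makes KL-regularized regret quadratic in the estimation error. Ji et al. (2026) and Pedramfar and Ravanbakhsh (2026) develop this principle. The high-probability bandit bound of Ji et al. uses Freedman's inequality with peeling and has order $\log^2T$. We borrow the use of expected visit counts from tabular reinforcement learning (Dann et al., 2017; Kaufmann et al., 2021). We also use the standard geometric grid behind iterated-logarithm confidence bounds (see Howard et al., 2021). Our simplification is to obtain the count comparison and the confidence interval from the same inequality.

## 3 Preliminaries

Let $\mathcal X$ and $\mathcal A$ be sets of $S$ contexts and $A\ge2$ tokens. (For $A=1$ the regret is zero.) A *state* is a pair $(x,u)$ of a context and a prefix of length less than $H$. A policy $\pi$ specifies a distribution $\pi(\cdot|x,u)$ at each state and generates a response $y\in\mathcal A^H$ token by token.

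The *triples* at level $h$ form the set $\mathcal Z_h=\mathcal X\times\mathcal A^{h-1}\times\mathcal A$. Their total number is
$$K=\sum_{h=1}^H SA^h\le 2SA^H.$$
A rollout $(x,y)$ visits the triples $z_h=(x,y_{<h},y_h)$ for $h\in[H]$. For $z=(x,u,a)$ we abbreviate $\pi(z)=\pi(a|x,u)$.

There are $I$ teachers, with context distributions $\rho_i$ and policies $p_i$. In round $t$ the student chooses $\hat\pi_t$ from past observations. A hidden index $i_t\in[I]$ is drawn uniformly and independently of the past, and $m$ contexts $x_{t,j}$ are drawn from $\rho_{i_t}$.

- **Off-policy.** The student sees $y_{t,j}\sim p_{i_t}(\cdot|x_{t,j})$. With logits, it also sees $p_{i_t}(\cdot|x,u)$ at every visited state.
- **On-policy.** The student draws $y_{t,j}\sim\hat\pi_t(\cdot|x_{t,j})$ and sees $\log p_{i_t}(z)$ at every visited triple.

We write $\mathbb E_t$ for expectation given all rounds before $t$. Put $\bar\rho=\frac1I\sum_i\rho_i$ and $w_i(x)=\rho_i(x)/(I\bar\rho(x))$, with $w_i(x)=1/I$ if $\bar\rho(x)=0$. The *occupancy* of a policy is
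$$d^\pi(x,u,a)=\bar\rho(x)\,\pi(u|x)\,\pi(a|x,u).$$
It is a probability distribution on each level $\mathcal Z_h$.

**Proposition 3.1** (Targets; Di et al., 2026). *Fix $x$. The objectives $\sum_iw_i(x)\mathrm{KL}(p_i\|\pi)$ and $\sum_iw_i(x)\mathrm{KL}(\pi\|p_i)$ are minimized, respectively, by*
$$\pi_{\rm F}(y|x)=\sum_iw_i(x)p_i(y|x),\qquad \pi_{\rm R}(y|x)=\frac1{Z(x)}\prod_ip_i(y|x)^{w_i(x)},$$
*where the second claim assumes that the normalizer $Z(x)$ is positive.*

**Regret.** We define $\mathrm{Regret}(T)=\sum_{t=1}^Tr_t$, where
$$r_t=\begin{cases}\mathbb E_{x\sim\bar\rho}\,\mathrm{KL}\big(\pi_{\rm F}(\cdot|x)\,\|\,\hat\pi_t(\cdot|x)\big)&\text{off-policy},\\[2pt] \mathbb E_{x\sim\bar\rho}\,\mathrm{KL}\big(\hat\pi_t(\cdot|x)\,\|\,\pi_{\rm R}(\cdot|x)\big)&\text{on-policy}.\end{cases}$$

## 4 Off-policy Distillation & Forward KL

### 4.1 Algorithm Design

Each rollout contributes a probability vector at every state it visits. Without logits this is the indicator of its next token, and with logits it is $p_{i_t}(\cdot|x,u)$. Let $c_t(x,u,\cdot)$ be the sum of these vectors in round $t$, divided by $m$. Let $W_t=c_1+\dots+c_t$ and $W_t(x,u)=\sum_aW_t(x,u,a)$. Algorithm 1 of Di et al. plays
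$$\hat\pi_{t+1}(a|x,u)=\frac{W_t(x,u,a)+1/2}{W_t(x,u)+A/2},\qquad t\ge0.\tag{1}$$

### 4.2 Theoretical Guarantees

**Theorem 4.1.** *Let $T\ge2$, $R=K\log T+2H$ and $L=\log(2T+A)$. With or without logits, the policies (1) satisfy $\mathbb E[\mathrm{Regret}(T)]\le R$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le 2R+2H(2+L)\log(1/\delta).$$

Since $2H\le 2^H\le 2SA^H\log T$, we have $R\le4SA^H\log T$. The theorem therefore implies both original bounds, namely $4SA^H\log T$ in expectation and
$$8SA^H\log T+4H\big(1+\log(2T+A)\big)\log(1/\delta)$$
with probability at least $1-\delta$. The proof is in Appendix B.

## 5 On-policy Distillation & Reverse KL

### 5.1 Algorithm Design

We work under the assumption of Di et al.

**Assumption 5.1.** For a given full-support policy $\pi_{\rm ref}$ and a given $B>0$, we have $|\log p_i(z)-\log\pi_{\rm ref}(z)|\le B$ for all $i$ and $z$.

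A score function $g$ on triples defines a policy
$$\pi^g(y|x)\propto\exp\sum_{h=1}^Hg(z_h).$$
Di et al. compute it by the recursion $V(x,u)=\sum_ae^{g(x,u,a)}V(x,ua)$, with $V=1$ on complete responses. Their token probabilities $e^{g(x,u,a)}V(x,ua)/V(x,u)$ multiply to $\pi^g(y|x)$. The target is $\pi_{\rm R}=\pi^f$, where
$$f(z)=\sum_iw_i(x)\log p_i(z).$$

In this setting, let $c_t(z)\in[0,1]$ be the fraction of the round-$t$ rollouts that visit $z$, and let $n_t=c_1+\dots+c_t$. Let $\bar l_t(z)$ be the average of all feedback received at $z$ through round $t$. Algorithm 2 of Di et al. plays $\hat\pi_{t+1}=\pi^{\hat l_t}$ for $t\ge1$, where
$$\hat l_t(z)=\begin{cases}\bar l_t(z)+\min\{\beta_t(z),2B\}&\text{if }n_t(z)>0,\\ \log\pi_{\rm ref}(z)+B&\text{if }n_t(z)=0.\end{cases}\tag{2}$$

They specify the radius $\beta_t$ only up to constants and logarithms. We allow any radius that, for some $\kappa\ge1$, satisfies
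$$6B\sqrt{\frac{\ell}{n_t(z)}}\le\beta_t(z)\le\kappa B\left(\sqrt{\frac{\ell}{n_t(z)}}+\frac{\ell}{n_t(z)}\right),\qquad \ell=\log\frac{2K(e+\log(1+T))}{\delta}.\tag{3}$$
The explicit radius in the proof of their confidence lemma uses this same $\ell$ and satisfies (3) with $\kappa=52$. One may also take the left side of (3) as the radius, with $\kappa=6$.

### 5.2 Theoretical Guarantees

**Theorem 5.2.** *Let $T\ge2$ and $\delta\in(0,1)$, and suppose that Assumption 5.1 and (3) hold. For any initial policy $\hat\pi_1$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le r_1+768\,\kappa^2B^2SA^H\,\ell\,\log(1+T).$$
*If $\hat\pi_1=\pi^{\hat l_0}=\pi_{\rm ref}$, the term $r_1$ can be omitted.*

Since $\ell=\widetilde O(H)$, the main term is $\widetilde O(B^2HSA^H\log T)$, and it does not depend on $m$. The original bound is $\widetilde O(B^2H^2SA^H\log T)$, with probability $1-3\delta$. The proof is in Appendix C.

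**Remark 5.3** (The first round). The proof of Di et al. uses $\hat\pi_t=\pi^{\hat l_{t-1}}$ also at $t=1$, so it analyzes the start $\hat\pi_1=\pi_{\rm ref}$. Their pseudocode starts from the uniform policy. Theorem 5.2 covers both.

For the uniform start, $r_1\le H\log(1/\min_{i,z}p_i(z))$, because $Z(x)\le1$ by the AM–GM inequality. Some such term is unavoidable. Take $S=H=I=1$, $A=2$ and $p_1=\pi_{\rm ref}=(\varepsilon,1-\varepsilon)$. Assumption 5.1 holds with $B=1$, yet $r_1=-\frac12\log(4\varepsilon(1-\varepsilon))\to\infty$ as $\varepsilon\to0$.

## 6 Comparison of the Two Analyses

| Step | Di et al. (2026) | This paper |
|---|---|---|
| Off-policy empirical loss | Dirichlet moments, generalized Hölder, three uses of Stirling's bounds | Summation by parts |
| Off-policy tail | Lemma on centered moment generating functions, then self-bounding | The same exponential idea, applied directly without centering |
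| On-policy confidence interval | Time-uniform Bernstein inequality, then a second martingale bound to pass from variances to counts | Convexity of $\exp$ at three points |
| From on-policy regret to observed errors | A third martingale bound | Not needed |
| Summing on-policy errors | First visits treated separately, later visits enumerated within batches | One telescoping sum |

The off-policy argument also covers small $T$. The original proof replaces $A\log(T+1)+3A$ by $2A\log T$, a step that requires $T\ge22$.

## 7 Conclusion

Both tabular guarantees for multi-teacher distillation follow from a telescoping sum and an elementary exponential moment. Neither moment computation needs independence within a batch, since convexity reduces each one to first moments. The shorter on-policy proof also saves a factor of $H$.

## Appendix A. Proof of Proposition 3.1

Fix $x$ and omit teachers of weight zero. Expanding the logarithms gives
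$$\sum_iw_i\mathrm{KL}(p_i\|\pi)=\mathrm{KL}(\pi_{\rm F}\|\pi)+\sum_iw_i\mathrm{KL}(p_i\|\pi_{\rm F}),\qquad \sum_iw_i\mathrm{KL}(\pi\|p_i)=\mathrm{KL}(\pi\|\pi_{\rm R})-\log Z.$$
In each identity the last term is finite and independent of $\pi$. ∎

## Appendix B. Proof of Theorem 4.1

Let $d=d^{\pi_{\rm F}}$. Under either kind of feedback,
$$\mathbb E_t\,c_t(x,u,a)=\frac1I\sum_i\rho_i(x)p_i(u|x)p_i(a|x,u)=d(x,u,a).$$
In particular, $c_t$ vanishes almost surely outside the support of $d$, and we restrict inner products to that support. Set $g_t(z)=\log(\pi_{\rm F}(z)/\hat\pi_t(z))$. Then
$$r_t=\langle d,g_t\rangle=\mathbb E_t\langle c_t,g_t\rangle.$$
The bound in expectation is now immediate from the next lemma, proved in Appendix D.1.

**Lemma B.1.** *Almost surely, $\sum_{t=1}^T\langle c_t,g_t\rangle\le R$.*

For the tail bound, put $\theta=1/(2+L)\le1/2$. We first check that
$$\phi(\theta v)\le\tfrac\theta2\,\phi(v)\qquad\text{for all }v\le L.\tag{4}$$
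For $v\le0$, the series $\phi(v)=\sum_{k\ge2}|v|^k/k!$ gives $\phi(\theta v)\le\theta^2\phi(v)$. For $v\ge0$, the function $(2+v)\phi(v)-v^2$ starts at zero and has derivative $1-(1+v)e^{-v}\ge0$. Hence $\phi(\theta v)\le\theta^2v^2/2\le\theta^2(2+L)\phi(v)/2$ on $[0,L]$, which proves (4).

By (1), $\hat\pi_t(z)\ge1/(2T+A)$, so $g_t\le L$. Moreover,
$$\langle d,e^{-g_t}\rangle\le\sum_{x,u,a}\bar\rho(x)\pi_{\rm F}(u|x)\hat\pi_t(a|x,u)=H=\langle d,1\rangle,$$
so $\langle d,\phi(g_t)\rangle\le r_t$. Since $c_t/H$ is a probability vector, Jensen's inequality and (4) give
$$\mathbb E_t\,e^{-\theta\langle c_t,g_t\rangle/H}\le\frac{\langle d,e^{-\theta g_t}\rangle}H=1-\frac{\theta r_t-\langle d,\phi(\theta g_t)\rangle}H\le1-\frac{\theta r_t}{2H}\le e^{-\theta r_t/(2H)}.$$

Apply Lemma E.1 to $X_t=\frac\theta H\big(r_t/2-\langle c_t,g_t\rangle\big)$. With probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le2\sum_{t=1}^T\langle c_t,g_t\rangle+\frac{2H}\theta\log\frac1\delta\le2R+2H(2+L)\log\frac1\delta.\qquad∎$$

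## Appendix C. Proof of Theorem 5.2

Let $d_t=d^{\hat\pi_t}$ and $M_t=d_1+\dots+d_t$. Note that $\ell\ge1$. The numbers $f(z)$, $\bar l_t(z)$ and $\log p_i(z)$ all lie within $B$ of $\log\pi_{\rm ref}(z)$, so any two of them differ by at most $2B$.

The next lemma, proved in Appendix D.2, is the only probabilistic step.

**Lemma C.1.** *With probability at least $1-\delta$, for all $z$ and all $0\le t\le T$,*
$$M_t(z)\le3\big(n_t(z)+\ell\big),\qquad\text{and}\qquad|\bar l_t(z)-f(z)|\le6B\sqrt{\ell/n_t(z)}\ \text{ if }n_t(z)>0.$$

We work on this event and write $e_t=\hat l_{t-1}-f$.

**Errors at one triple.** Fix $z$ and drop it from the notation. If $n_{t-1}=0$, then $0\le e_t\le2B$. Otherwise $|\bar l_{t-1}-f|\le\min\{\beta_{t-1},2B\}$, so (2) gives $0\le e_t\le2\min\{\beta_{t-1},2B\}$.

Put $k_t=\max\{n_{t-1},\ell\}$. Using the cap $2B$ when $n_{t-1}<\ell$ and (3) otherwise, we obtain
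$$0\le e_t\le4\kappa B\sqrt{\ell/k_t}.$$
The lemma also gives $1+M_t\le2+M_{t-1}\le8k_t$. Since $d_t/(1+M_t)\le\log\frac{1+M_t}{1+M_{t-1}}$ and $M_T\le T$,
$$\sum_{t=1}^Td_te_t^2\le128\kappa^2B^2\ell\sum_{t=1}^T\frac{d_t}{1+M_t}\le128\kappa^2B^2\ell\log(1+T)=:C.\tag{5}$$

**From errors to regret.** Let $\mathcal T=[T]$ if $\hat\pi_1=\pi_{\rm ref}$, and $\mathcal T=\{2,\dots,T\}$ otherwise. For $t\in\mathcal T$ we have $\hat\pi_t=\pi^{\hat l_{t-1}}$. Thus $\pi_{\rm R}(y|x)\propto\hat\pi_t(y|x)e^{-D}$, where $D=\sum_he_t(z_h)\ge0$. With expectations over $y\sim\hat\pi_t(\cdot|x)$, the bound $\log w\le w-1$ gives
$$\mathrm{KL}\big(\hat\pi_t(\cdot|x)\,\|\,\pi_{\rm R}(\cdot|x)\big)=\mathbb ED+\log\mathbb Ee^{-D}\le\mathbb E\phi(D)\le\tfrac12\mathbb ED^2.$$

Now apply the triangle inequality to $D=\sum_he_t(z_h)$ in $L^2$ of the measure $\bar\rho(x)\hat\pi_t(y|x)$ on tuples $(t,x,y)$ with $t\in\mathcal T$. By (5),
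$$\Big(2\sum_{t\in\mathcal T}r_t\Big)^{1/2}\le\sum_{h=1}^H\Big(\sum_{z\in\mathcal Z_h}\sum_{t\in\mathcal T}d_t(z)e_t(z)^2\Big)^{1/2}\le\sum_{h=1}^H\sqrt{CSA^h}\le\frac{\sqrt{CSA^H}}{1-2^{-1/2}}.$$
Squaring yields $\sum_{t\in\mathcal T}r_t\le6CSA^H$, as claimed. ∎

## Appendix D. Proofs of the Lemmas in Appendices B and C

### D.1 Proof of Lemma B.1

Since $c_t=W_t-W_{t-1}$ and $W_0=0$, summation by parts gives
$$\sum_{t=1}^T\langle c_t,g_t\rangle=\langle W_T,g_{T+1}\rangle+\sum_{t=1}^T\Big\langle W_t,\log\frac{\hat\pi_{t+1}}{\hat\pi_t}\Big\rangle.\tag{6}$$
We bound the contribution of one state, which we drop from the notation. Write
$$v_t(a)=W_t(a)+\tfrac12,\qquad v_t=\sum_av_t(a),\qquad N=\sum_aW_T(a),$$
so that $\hat\pi_{t+1}(a)=v_t(a)/v_t$ and $v_T=N+A/2$.

By $\log w\le w-1$ and $W_T(a)\le v_T(a)$, the contribution to the first term of (6) is at most
$$\sum_{a:\,W_T(a)>0}W_T(a)\Big(\frac{\pi_{\rm F}(a)\,v_T}{v_T(a)}-1\Big)\le v_T-N=\frac A2.$$

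For the other terms, let $\Delta_t(a)=\log\frac{v_t(a)}{v_{t-1}(a)}\ge0$ and $\Delta_t=\log\frac{v_t}{v_{t-1}}$. Two more uses of $\log w\le w-1$ give
$$\sum_av_{t-1}(a)\Delta_t(a)\le v_t-v_{t-1}\le v_t\Delta_t.$$
Because $c_t(a)\le1$, we have $W_t(a)\le v_{t-1}(a)+\frac12$. Also $\sum_aW_t(a)=v_t-\frac A2$. So the contribution to the $t$-th summand of (6) is
$$\sum_aW_t(a)\big(\Delta_t(a)-\Delta_t\big)\le\frac12\sum_a\Delta_t(a)+\frac A2\Delta_t.$$

The right side telescopes in $t$. The state therefore contributes at most
$$\frac A2+\frac12\sum_a\log\big(2v_T(a)\big)+\frac A2\log\frac{2v_T}A\le\frac A2+A\log\Big(1+\frac{2N}A\Big)\le A\log T+\frac{2N}T.$$
The first step is concavity of the logarithm. The second uses $\log w\le\log T+w/T-1$ and $T\ge2$.

There are $K/A$ states, and their values of $N$ add up to $HT$. Summing over states gives $K\log T+2H=R$. ∎

### D.2 Proof of Lemma C.1

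Fix $z=(x,u,a)$ and drop it from the notation where possible. Let
$$\xi_t=\frac{\log p_{i_t}(z)-f(z)}{2B}\in[-1,1],\qquad G_t=\sum_{s\le t}c_s\xi_s,$$
so that $\bar l_t-f=2BG_t/n_t$ whenever $n_t>0$.

The student's policy does not depend on $i_t$, so
$$\mathbb E_t\big[c_t\mathbf 1\{i_t=i\}\big]=\tfrac1I\rho_i(x)\hat\pi_t(u|x)\hat\pi_t(a|x,u)=w_i(x)\,d_t.$$
Hence $\mathbb E_tc_t=d_t$, and $\mathbb E_t[c_t\xi_t]=0$ by the definition of $f$.

Let $|\lambda|\le1$. The number $c_t(\lambda\xi_t-\lambda^2)$ is a convex combination of $0$, $\lambda-\lambda^2$ and $-\lambda-\lambda^2$, with weights $1-c_t$, $c_t(1+\xi_t)/2$ and $c_t(1-\xi_t)/2$. These weights have conditional means $1-d_t$, $d_t/2$ and $d_t/2$. By convexity,
$$\mathbb E_t\,e^{c_t(\lambda\xi_t-\lambda^2)}\le1-d_t+d_te^{-\lambda^2}\cosh\lambda\le e^{-\lambda^2d_t/3},$$
where we used $e^{-\lambda^2}\cosh\lambda\le e^{-\lambda^2/2}\le1-\lambda^2/3$.

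Let $\Lambda$ be the set of powers of two in $[T^{-1/2},1]$. It has at most $1+\frac12\log_2T$ elements, so $2K|\Lambda|e^{-\ell}\le\delta$. Apply Lemma E.1 to $X_t=c_t(\pm\lambda\xi_t-\lambda^2)+\lambda^2d_t/3$ and take a union bound. With probability at least $1-\delta$, for all $z$, all $t\le T$ and all $\lambda\in\Lambda$,
$$\lambda|G_t|+\tfrac13\lambda^2M_t\le\lambda^2n_t+\ell.\tag{7}$$

Both claims follow from (7). Taking $\lambda=1$ gives $M_t\le3(n_t+\ell)$.

If $n_t\ge\ell$, then $\sqrt{\ell/n_t}\in[T^{-1/2},1]$, so some $\lambda\in\Lambda$ lies between $\sqrt{\ell/n_t}$ and $2\sqrt{\ell/n_t}$. For this $\lambda$,
$$|G_t|\le\lambda n_t+\ell/\lambda\le3\sqrt{\ell n_t}.$$
If $n_t<\ell$, the same bound holds because $|G_t|\le n_t$. Multiplying by $2B/n_t$ gives the second claim. ∎

## Appendix E. An Auxiliary Lemma

**Lemma E.1** (Ville, 1939). *Suppose that each $X_t$ is determined by the first $t$ rounds and that $\mathbb E_te^{X_t}\le1$. For every $b>0$, with probability at least $1-e^{-b}$, we have $\sum_{s\le t}X_s\le b$ for all $t\le T$.*

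*Proof.* Replace $X_t$ by zero once an earlier partial sum has exceeded $b$. This preserves the hypothesis, so the modified total $Y$ satisfies $\mathbb Ee^Y\le1$ by the tower property. If some original partial sum exceeds $b$, then $Y>b$. By Markov's inequality this has probability at most $e^{-b}$. ∎
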